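# The Approximability of Scheduling Correlated Features for Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a forecaster receives correlated features over shared channels, its loss is a function of the age vector that need be neither monotonic nor separable. We show that this loss can nevertheless be minimized within a factor that depends only on the signal-to-noise ratio $s$ of a single feature. The signals may be Gaussian or strongly log-concave, with any correlation across sensors and time, and the target is arbitrary. One convex program, a gradient-regularized training problem, yields a schedule within a factor $3+4s$ of optimal for any number of channels. The factor tends to $2+s$ once the number of channels is large compared with the logarithm of the system size. Beating $1+s$ is NP-hard, so in that regime the best achievable factor is determined up to an additive one, and exactly for linear Gaussian models. Without log-concavity, no constant factor is achievable unless P = NP. For noiseless, overlapping views of independent reversible Markov chains, the best factor is exactly 2.

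## I. Introduction

A predictor of solar power or road traffic draws on many sensors, and the network can refresh only a few of them at a time. The staleness of each feature is measured by its *age of information* (AoI) [2]. Shisher, Qin, Yang, Yan, and Sun [1] showed that the minimum training loss is a function of the age vector, and that it can fail to be monotonic for non-Markov data. This leaves a design question: which features should be sent, and when?

Scheduling is well developed when each target depends on one source [3]. Much less is known when features are used jointly. Zhang, Sun, and Ji [4] compute an optimal policy in time exponential in the number of sources, and assess faster policies numerically. Shisher, Tripathi, Chiang, and Brinton [5] optimize a separable surrogate. Their asymptotic guarantee assumes a Markov condition and a global attractor, and its additive gap is small when the correlation is weak. Constant factors are known for weighted sums of ages [6], [7], and the tracking of correlated Wiener processes has been related to such sums [8], [9]. To our knowledge, no multiplicative guarantee was known for non-monotonic losses of strongly correlated features. This paper makes the following contributions:

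- We give a lower bound on the loss that is convex in the *marginal* age distributions. Independent ages attain it within a factor $2+s$ (Theorem 1).
- We construct feasible policies with factors $3+4s$ and $2+s+o(1)$. The factors do not depend on the target, the correlations, the dimensions, or the erasure probabilities (Theorem 2). A schedule can also be trained directly from noisy features, and the optimization is efficient (Theorems 3 and 4).
- We prove that every factor below $1+s$ is NP-hard to achieve, and that the assumption on the signal distribution cannot simply be dropped (Theorem 5).
- For noiseless views of reversible Markov chains and any target, we prove that the best factor is 2 (Theorem 6).

Several tools are borrowed. For one fixed observation, our lower bound is the optimal-bias bound [10], [11]. The upper bound combines the Brascamp–Lieb inequality [12] with inverse-probability weights [13]. Convex relaxations are classical in linear experimental design [14], and gradient criteria have been used for noisy training [15], variable selection [16], and goal-oriented design [17].

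## II. System Model

There are $m$ transmitters and one receiver. In slot $t$, transmitter $l$ holds a vector feature $X_{l,t}$, and the receiver predicts a square-integrable vector target $Y_t$. The features and the target are jointly stationary. At most $N$ transmitters send in each slot. A transmission by $l$ succeeds with probability $p_l>0$, independently of everything else, and the outcome is fed back. The age $\Delta_l(t+1)$ equals 1 after a success and $\Delta_l(t)+1$ otherwise.

The receiver keeps the freshest feature of each transmitter until its age exceeds an arbitrary limit $K$. Let $\mathcal E=\{1,\dots,m\}\times\{1,\dots,K\}$. Write $Y=Y_t$, and $X_e=X_{l,t-a}$ for $e=(l,a)$. Under the age vector $\delta$, the available features are indexed by $A(\delta)=\{(l,\delta_l):\delta_l\le K\}$.

We use the quadratic loss, whose generalized conditional entropy is $H(Y|O)=\mathbb E|Y-\mathbb E[Y|O]|^2$. As in [1], the predictor is given the ages and may be any function. Its minimum training loss on the set $A$ is $\ell(A)=H(Y|X_A)$. As in [4], [5], policies are causal and may be randomized, but do not observe the signal values. The objective is

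$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb E\,\ell\big(A(\Delta(t))\big),\qquad J_{\rm opt}=\inf_\pi J(\pi).$$

The following assumption holds in Theorems 1–4.

**Assumption 1.** The features are $X_e=S_e+Z_e$, where:

1. $S_e=B_e\xi$ for matrices with $\|B_e\|_{\rm op}^2\le s$. The vector $\xi$ has density proportional to $\exp(-|\xi|^2/2-\varphi(\xi))$, where $\varphi$ is convex and may take the value $+\infty$.
2. $Z=(Z_e)$ is jointly Gaussian and independent of $(\xi,Y)$. Each $Z_e$ is $\mathcal N(0,I)$, and the noises of different transmitters are independent.

This covers every stationary Gaussian signal in sensor noise, whatever its cross-spectrum. It also covers sliding windows of noisy samples, because the noise of one transmitter may be correlated over time. The dependence of $Y$ on $\xi$ is unrestricted. We call the model *linear Gaussian* if $\xi$ is standard Gaussian and $Y$ is linear in $\xi$.

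Even that special case allows loss curves of any shape. For one white signal of variance $s$ and $Y_t=\sum_a c_aS_{t-a}$, the loss at age $a$ is $\operatorname{Var}(Y)-c_a^2s^2/(1+s)$.

## III. A Convex Bound on the Training Loss

Let $S=(S_e)$, $\ell_0=H(Y|S)$, and $V=\mathbb E|Y-\mathbb EY|^2$, so that $\ell_0\le\ell(A)\le V$. For $x\in[0,\infty)^{\mathcal E}$, define the regularized training loss

$$\Lambda(x)=\inf_g\big\{\mathbb E|Y-g(S)|^2+\Omega_x(g)\big\},\qquad \Omega_x(g)=\sum_{e\in\mathcal E}\frac{\mathbb E|\nabla_eg(S)|^2}{x_e}.\tag{1}$$

Here $g$ ranges over $C^1$ functions, $\nabla_e$ is the gradient in block $e$, and $|\cdot|$ is the Euclidean or Frobenius norm. We set $0/0=0$ and $w/0=\infty$ for $w>0$. When $x_e$ is the fraction of time that feature $e$ is available, (1) penalizes reliance on rarely available features.

**Definition 1.** A random set $A\subseteq\mathcal E$ is *$\kappa$-dispersed* if, for all real $(c_e)$,

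$$\operatorname{Var}\Big(\sum_{e\in A}c_e\Big)\le\kappa\sum_e\Pr(e\in A)\,c_e^2 .$$

If the ages are independent, then $A(\Delta)$ is 1-dispersed.

**Theorem 1.** *Let $A$ be a random set, independent of the data. Suppose that the noises $(Z_e)_{e\in A}$ are independent for each value of $A$, as holds for every $A(\delta)$.*

*(a) $\Lambda$ is convex, and $\mathbb E\,\ell(A)\ge\Lambda(x)$ for $x_e=\Pr(e\in A)$.*

*(b) If $A$ is $\kappa$-dispersed and $\Pr(e\in A)\ge x_e/c$ for all $e$, where $c\ge1$, then*

$$\mathbb E\,\ell(A)-\ell_0\le\big[1+c(1+\kappa s)\big]\big(\Lambda(x)-\ell_0\big).$$

*In the linear Gaussian model, the factor improves to $c(1+\kappa s)$.*

*Proof.* See Appendix A.

Thus a scheduler need not control the joint distribution of the ages, which has exponentially many entries. It suffices to choose $mK$ marginal probabilities well and to keep the ages weakly dependent.

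## IV. Scheduling Correlated Features

### A. Two Scheduling Policies

Let $\mathcal P$ be the polytope of all $x\ge0$ such that, for all $l$ and all $a<K$,

$$(1-p_l)x_{l,a}\le x_{l,a+1}\le x_{l,a},\qquad x_{l,K}\le p_l\Big(1-\sum_{b<K}x_{l,b}\Big),\qquad\sum_l\frac{x_{l,1}}{p_l}\le N.\tag{2}$$

These are the age distributions allowed by Whittle's relaxation [18]. They satisfy $\sum_ax_{l,a}\le1$ and $x_{l,1}\le p_l$.

We use Srinivasan's rounding [19]. Given $q\in[0,1]^m$ with integer sum, it draws in polynomial time a set of exactly that size which contains each $l$ with probability $q_l$. The indicators have nonpositive pairwise covariances, and any set $C$ is missed with probability at most $\prod_{l\in C}(1-q_l)$. When $\sum_l q_l<N$, we add dummy entries to bring the sum to $N$.

**Threshold policy $\pi_x$.** In each slot, draw a new set with marginals $q_l=x_{l,1}/p_l$ and offer a channel to its members. Transmitter $l$ accepts if its age is at least a threshold $T_l\le K$. The threshold is drawn initially and after each delivery, with $\Pr(T_l\ge a)=x_{l,a}/x_{l,1}$. Transmitters with $x_{l,1}=0$ stay silent.

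**Independent policy $\pi_{x,\epsilon}$.** Each transmitter independently runs a stationary virtual age chain with marginals $(1-\epsilon)x_{l,\cdot}$, specified in Appendix B. If at most $N$ chains request a channel, all requests are served. Otherwise nobody sends, and the chains advance using simulated channel outcomes.

**Theorem 2.** *We have $\inf_{\mathcal P}\Lambda\le J_{\rm opt}$. Moreover, the following hold for every $x\in\mathcal P$.*

*(a) For every $N\ge1$,*
$$J(\pi_x)-\ell_0\le(3+4s)\big(\Lambda(x)-\ell_0\big).$$

*(b) If $0<\epsilon<1$ and $N\ge2\epsilon^{-2}\ln\big(K(1+ms)/\epsilon\big)$, then*
$$J(\pi_{x,\epsilon})-\ell_0\le\Big(1+\epsilon+\frac{1+s}{1-\epsilon}\Big)\big(\Lambda(x)-\ell_0\big).$$

*In the linear Gaussian model, both factors decrease by one.*

*Proof.* See Appendix B.

Minimizing $\Lambda$ over $\mathcal P$ therefore gives these factors relative to the optimal policy. They apply both to the total loss and to the excess loss above $\ell_0$.

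### B. Training the Schedule

Problem (1) involves the clean signals, whereas a dataset contains only noisy features. Let $\Gamma_e=I+B_eB_e^\top$ and

$$\widehat\Lambda(x)=\inf_g\Big\{\mathbb E|Y-g(X)|^2+2\sum_e\frac{\mathbb E|\Gamma_e^{1/2}\nabla_eg(X)|^2}{x_e}\Big\}.$$

For standard Gaussian $\xi$, the matrix $\Gamma_e$ is the covariance of $X_e$. Then $\widehat\Lambda$ depends only on the distribution of features and labels. Neither $s$ nor the split into signal and noise needs to be known.

**Theorem 3.** *$\widehat\Lambda$ is convex, and every $x\in\mathcal P$ satisfies*
$$J(\pi_x)\le3\widehat\Lambda(x)\le(12+6s)\Lambda(x).$$

*Proof.* See Appendix C.

**Theorem 4.** *(a) Each of $\Lambda$ and $\widehat\Lambda$ can be minimized over $\mathcal P$ within a factor $1+\epsilon$ using $\mathrm{poly}(m,K,s,1/\epsilon)$ linear programs and evaluations. The evaluations need only additive accuracy $V/\mathrm{poly}(m,K,s,1/\epsilon)$.*

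*(b) Let $\xi$ be standard Gaussian, $Y=F(\xi)$, $x>0$, and $M=\sum_ex_eB_e^\top B_e$. Let $R_\tau$ equal $\exp(-\tau M^{-1})$ on the range of $M$ and zero on its kernel. Then*

$$\Lambda(x)=\tfrac12\,\mathbb E\big|F(\xi)-F\big(R_\tau\xi+(I-R_\tau^2)^{1/2}\xi'\big)\big|^2,\tag{3}$$

*where $\xi'\sim\mathcal N(0,I)$, $\tau\sim\mathrm{Exp}(1)$, and $\xi,\xi',\tau$ are independent.*

*Proof.* See Appendix D.

In general, one evaluation is one regularized regression. For a known Gaussian model, (3) replaces training by sampling. This gives a randomized polynomial-time algorithm for every efficiently computable $F$ with $\sup|F|^2/V$ polynomially bounded. For $Y=C\xi$, we simply have $\Lambda(x)=\operatorname{tr}\big(C(I+M)^{-1}C^\top\big)$.

### C. Limits of Approximation

**Theorem 5.** *Fix a rational $s>0$ and $0<\epsilon<s$. The following hold with reliable channels and a scalar target, for any prescribed number $N\in\{1,\dots,m\}$ of channels.*

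*(a) In the linear Gaussian model, approximating $J_{\rm opt}$ within a factor $1+s-\epsilon$ is NP-hard.*

*(b) If some coordinates of $\xi$ may be independent fair signs in place of standard Gaussians, approximating $J_{\rm opt}$ within any constant factor is NP-hard.*

*Proof.* See Appendix E.

Suppose that P $\ne$ NP, $s$ is fixed, and $N/\log(mK)\to\infty$. By Theorems 2, 4, and 5, the approximation threshold for linear Gaussian models is exactly $1+s$. Allowing any target for which $\Lambda$ can be evaluated raises the threshold by at most one. The hardness holds even for $N=m$, where the only difficulty is that staler features can be better.

### D. Noiseless Markov Features

Markov structure can replace Assumption 1 and remove the dependence on $s$. Let $U_{1,t},\dots,U_{n,t}$ be independent, stationary, reversible, finite Markov chains. Transmitter $l$ observes $X_{l,t}=(U_{j,t})_{j\in C_l}$, where the sets $C_l$ cover $\{1,\dots,n\}$ and overlap arbitrarily. The target $Y_t$ is any function of $(U_{1,t},\dots,U_{n,t})$, and $K=\infty$.

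The loss is then a function $G(D)$ of the ages $D_j=\min\{\delta_l:j\in C_l\}$. For $q\in[0,1]^m$ with $\sum_l q_l\le N$, put

$$\rho_j=\sum_{l:\,j\in C_l}p_lq_l,\qquad\Phi(q)=\int_0^1G\big(\lceil u/\rho_1\rceil,\dots,\lceil u/\rho_n\rceil\big)\,du.$$

**Theorem 6.** *(a) $\Phi$ is convex and $\inf\Phi\le J_{\rm opt}$. Scheduling a newly rounded set with marginals $q$ in each slot gives loss at most $2\Phi(q)$. Given evaluations of $G$, the function $\Phi$ can be minimized within a factor $1+\epsilon$ in time $\mathrm{poly}(m,n,1/\epsilon,1/\min_lp_l)$.*

*(b) Approximating $J_{\rm opt}$ within $2-\epsilon$ is NP-hard, even with one reliable channel.*

*Proof.* See Appendix F.

Part (a) extends the factor 2 for weighted sums of ages [6], [7] to arbitrary targets. The function $\Phi$ is a version of the Lovász extension.

## V. Case Studies

### A. The Value of Synchronization

By Theorem 1, making the ages independent while keeping their marginals multiplies the loss by at most $2+s$. This bounds the correlation gap in the sense of [20], and the bound is tight up to an additive one.

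To see this, let $m$ be even and $Y=U\sim\mathcal N(0,1)$. Let $S_{l,t}=\theta U+(-1)^lW_t$, with independent $W_t\sim\mathcal N(0,s-\theta^2)$. If all features share one uniformly random age, the disturbance cancels and the loss is $1/(1+m\theta^2)$. With independent uniform ages, the loss tends to $1/(1+m\theta^2/(1+s-\theta^2))$ as $K\to\infty$. The ratio tends to $1+s$ as $m\to\infty$ and then $\theta\to0$.

### B. Classification

Encode a class label as a one-hot vector. Every posterior $(r_y)$ satisfies
$$1-\max_yr_y\le1-\sum_yr_y^2\le2(1-\max_yr_y).$$
Hence each guarantee on the total loss holds for the misclassification probability with the factor doubled, for any number of classes.

### C. Receivers with Memory

Suppose that $N=1$, the noise is white, and the receiver keeps *every* delivered feature of age at most $K$. Under any policy, the limiting marginals have the form $x_{l,a}=p_lq_l$ with $\sum_l q_l\le1$. Choosing transmitter $l$ with probability $q_l$, independently in each slot, attains these marginals. The resulting set is 1-dispersed, because different slots are independent and each contributes at most one element. By Theorem 1, the best such policy is within a factor $2+s$ of optimal.

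## VI. Conclusion

Although the forecasting loss is neither monotonic nor separable in the ages, under Assumption 1 its optimum is captured, up to a factor depending only on $s$, by a convex function of the marginal age distributions. Two gaps remain: between $1+s$ and $2+s$ for nonlinear targets, and between $1+s$ and $3+4s$ with few channels. The logarithmic loss, finite-sample effects, and schedulers that observe signal values are not treated here.

## Appendix A: Proof of Theorem 1

The losses and penalties add over the coordinates of $Y$, so we take $Y$ and $g$ to be scalar. In the next two lemmas, the $Z'_e$ are standard Gaussian vectors, independent of each other and of everything else.

**Lemma 1** (optimal-bias bound [10], [11]). *For any random vector $W=(W_e)$, fixed set $A$, and matrices $\Sigma_e\succ0$,*

$$H\big(Y\,\big|\,(W_e+\Sigma_e^{1/2}Z'_e)_{e\in A}\big)\ge\inf_g\Big\{\mathbb E|Y-g(W)|^2+\sum_{e\in A}\mathbb E|\Sigma_e^{1/2}\nabla_eg(W)|^2\Big\},$$

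*where $g$ ranges over $C^1$ functions of the blocks in $A$.*

*Proof.* The left side is the infimum of the loss over bounded predictors $\psi$. For such a predictor, let $g(w)$ be the mean of $\psi((w_e+\Sigma_e^{1/2}Z'_e)_{e\in A})$. This function is smooth, and $\Sigma_e^{1/2}\nabla_eg(W)=\mathbb E[\psi Z'_e\mid W]$. Bessel's inequality gives
$$\sum_{e\in A}|\Sigma_e^{1/2}\nabla_eg(W)|^2\le\operatorname{Var}(\psi\mid W).$$
Finally, $\mathbb E|Y-\psi|^2=\mathbb E|Y-g(W)|^2+\mathbb E\operatorname{Var}(\psi\mid W)$. ∎

**Lemma 2.** *Let $O=(S_e+\sqrt{\nu_e}Z'_e)_{e\in A}$ for a fixed set $A$ and $\nu_e>0$. Let $g\in C^1$ with $g(S)\in L^2$, and put $u=\sum_{e\in\mathcal E}B_e^\top\nabla_eg(S)$. For any vectors $c_e$ depending on $\xi$,*

$$H(g(S)|O)\le\mathbb E\Big[\Big|u-\sum_{e\in A}B_e^\top c_e\Big|^2+\sum_{e\in A}\nu_e|c_e|^2\Big].\tag{4}$$

*Proof.* The Brascamp–Lieb inequality [12] implies the following. If $Q\succ0$ and a probability density equals $e^{-\xi^\top Q\xi/2}$ times a log-concave function, then $\operatorname{Var}h\le\mathbb E[\nabla h^\top Q^{-1}\nabla h]$ for every square-integrable $h\in C^1$.

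The conditional density of $\xi$ given $O$ has this form with $Q=I+\sum_{e\in A}B_e^\top B_e/\nu_e$. Hence $H(g(S)|O)\le\mathbb E[u^\top Q^{-1}u]$. For $y=Q^{-1}u$,

$$u^\top y=\Big(u-\sum_{e\in A}B_e^\top c_e\Big)^{\!\top}y+\sum_{e\in A}c_e^\top B_ey.$$

By Cauchy–Schwarz, $(u^\top y)^2$ is at most the bracket in (4) times $y^\top Qy=u^\top y$. This proves (4). ∎

We also need a simple implication. Let $f=\mathbb E[Y|S]$, and let $O$ be conditionally independent of $Y$ given $S$. Then $H(Y|O)-\ell_0=H(f|O)$ and $\mathbb E|Y-g|^2=\ell_0+\|f-g\|_2^2$. Moreover, $\sqrt{H(\cdot|O)}$ is a seminorm bounded by the $L^2$ norm. If $H(g(S)|O)\le R\,\Omega_x(g)$, it follows that

$$H(f|O)\le\Big(\|f-g\|_2+\sqrt{R\,\Omega_x(g)}\Big)^2\le(1+R)\big(\|f-g\|_2^2+\Omega_x(g)\big).$$

If this hypothesis holds for all $g$ with finite objective in (1), then

$$H(Y|O)-\ell_0\le(1+R)(\Lambda(x)-\ell_0).\tag{5}$$

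*Part (a).* The map $(v,z)\mapsto|v|^2/z$ is convex, so the objective in (1) is jointly convex in $(g,x)$. Its infimum over $g$ is therefore convex in $x$. Lemma 1 gives $\ell(A)\ge\Lambda(\mathbf 1_A)$ for each value of $A$. Jensen's inequality completes the proof.

*Part (b).* Let $x'_e=\Pr(e\in A)$, and fix $g$ with finite objective. If $x_e=0$, then $\nabla_eg(S)=0$ almost surely, and we set $c_e=0$. Otherwise set $c_e=\nabla_eg(S)/x'_e$.

For fixed $\xi$, the vector $\sum_{e\in A}B_e^\top c_e$ has mean $u$ over $A$. Average (4) over $A$ with $\nu_e=\nu$, and apply Definition 1 to each coordinate of this vector. We obtain

$$H(g(S)|O,A)\le\sum_{e}\frac{\mathbb E\big[\kappa|B_e^\top\nabla_eg|^2+\nu|\nabla_eg|^2\big]}{x'_e}.\tag{6}$$

For $\nu=1$, the observation $O$ is distributed as $X_A$ given $(\xi,Y,A)$, and (6) is at most $c(1+\kappa s)\Omega_x(g)$. Now apply (5).

In the linear Gaussian model, replace $g$ by $\sum_e\theta_e^\top S_e$, where $\theta_e=\mathbb E\nabla_eg(S)$. By Gaussian integration by parts, this is the projection of $g(S)$ onto the linear functions of $\xi$. So the first term of (1) does not increase. By Jensen's inequality, neither does the penalty.

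For this linear $g$, use the predictor $\sum_{e\in A}\theta_e^\top X_e/x'_e$. Given $\xi$, its mean is $g(S)$. Its expected conditional variance is at most
$$\sum_e\frac{|\theta_e|^2+\kappa\,\mathbb E(\theta_e^\top S_e)^2}{x'_e}\le c(1+\kappa s)\Omega_x(g).$$
Thus $\mathbb E\,\ell(A)-\ell_0\le\|f-g\|_2^2+c(1+\kappa s)\Omega_x(g)$, which gives the improved factor. ∎

## Appendix B: Proof of Theorem 2

*Lower bound.* Fix a policy. Pass to a subsequence of horizons along which the time-averaged joint law of $A(\Delta(t))$ and the scheduled set converges. Let $x$ be the limiting marginals. Theorem 1(a) gives $J(\pi)\ge\Lambda(x)$.

To check that $x\in\mathcal P$, fix a transmitter and omit its index. For $a<K$, let $v_a$ be the limiting frequency of sending at age $a$. Let $v_K$ be the frequency of sending at age at least $K$. Then

$$x_1=p\sum_{a\le K}v_a,\qquad x_{a+1}=x_a-pv_a,\quad 0\le v_a\le x_a\quad(a<K),\qquad0\le v_K\le1-\sum_{a<K}x_a.\tag{7}$$

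Telescoping gives $x_K=pv_K$. The transmitter uses a channel with frequency $x_1/p$, so (2) follows.

Next, for any $x\in\mathcal P$, apply Lemma 2 with $A=\emptyset$. Since $\sum_ex_e\le m$, Cauchy–Schwarz gives $\mathbb E|u|^2\le ms\,\Omega_x(g)$. By (5),

$$V-\ell_0\le(1+ms)(\Lambda(x)-\ell_0).\tag{8}$$

*Part (a): marginals.* Suppose $x_{l,1}>0$. The times between deliveries of $l$ are i.i.d. Each is distributed as $L=T_l-1+L'$, where $L'$ is geometric on $\{1,2,\dots\}$ with mean $1/x_{l,1}$. Hence

$$\mathbb EL\le\frac{\sum_ax_{l,a}+1}{x_{l,1}}\le\frac2{x_{l,1}},\qquad\Pr(L\ge a)\ge\frac{x_{l,a}}{x_{l,1}}.$$

The law of $L$ is aperiodic: it charges consecutive integers if $x_{l,1}<1$, and $L=1$ if $x_{l,1}=1$. By the renewal theorem,
$$\Pr(\Delta_l(t)=a)\to\frac{\Pr(L\ge a)}{\mathbb EL}\ge \frac{x_{l,a}}2.$$

*Part (a): dispersion.* Let $I_l$ be the offer indicators in one slot, including the dummies. Their sum is constant and their covariances are nonpositive. Therefore

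$$\operatorname{Var}\Big(\sum_lb_lI_l\Big)=\sum_{l<l'}|\operatorname{Cov}(I_l,I_{l'})|(b_l-b_{l'})^2\le2\sum_lb_l^2\operatorname{Var}I_l.\tag{9}$$

Fix $t$ and real numbers $(c_e)$. Put $h_l=c_{l,\Delta_l(t)}$, with $h_l=0$ if $\Delta_l(t)>K$. This variable depends only on the offers to $l$ and on its own thresholds and channel states.

Reveal all thresholds and channel states first, and then reveal the offers one slot at a time. Consider the Doob martingale of each $h_l$. The first increments are independent across $l$. Each later increment has the form $b_l(I_l-q_l)$, where $b_l$ is determined by the earlier steps. Apply (9) conditionally at each step and sum over the orthogonal increments. This gives

$$\operatorname{Var}\Big(\sum_lh_l\Big)\le2\sum_l\operatorname{Var}h_l\le2\sum_l\mathbb Eh_l^2.$$

So $A(\Delta(t))$ is 2-dispersed. For any $c>2$, Theorem 1(b) applies at all large $t$. Letting $c\downarrow2$ gives the factor $1+2(1+2s)=3+4s$.

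*Part (b).* Since $\mathcal P$ is convex and contains 0, the point $y=(1-\epsilon)x$ lies in $\mathcal P$. For each transmitter, put $v_a=(y_a-y_{a+1})/p$ for $a<K$ and $v_K=y_K/p$. Then $(y,v)$ satisfies (7).

The virtual chain requests a channel with probability $v_a/y_a$ at age $a<K$, and with probability $v_K/(1-\sum_{a<K}y_a)$ at larger ages. By (7), the age probabilities $y_1,\dots,y_K$ are invariant, and we start the chain with them. Real and simulated channel outcomes have the same law, so the chains are independent. Theorem 1(b) applies to the virtual ages with $\kappa=1$ and $c=1/(1-\epsilon)$.

The number of requests in a slot is a sum of independent indicators with mean at most $(1-\epsilon)N$. By the Chernoff bound, it exceeds $N$ with probability at most $e^{N(\epsilon+\ln(1-\epsilon))}\le e^{-\epsilon^2N/2}$.

If no such overflow occurred in the last $K$ slots, the real and virtual sets $A$ coincide. So the real loss exceeds the virtual loss by at most $Ke^{-\epsilon^2N/2}(V-\ell_0)$. By (8) and the condition on $N$, this is at most $\epsilon(\Lambda(x)-\ell_0)$.

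The linear Gaussian factors follow from the last statement of Theorem 1(b). ∎

## Appendix C: Proof of Theorem 3

Convexity follows as in Theorem 1(a).

*First inequality.* Write $Z=C\zeta$ with $\zeta$ standard Gaussian. Then $X_e=B'_e(\xi,\zeta)$ with $B'_eB_e'^\top=\Gamma_e$, and $(\xi,\zeta)$ has a density of the form in Assumption 1. Thus (6) applies with $X$ in place of $S$.

Observing $X_A$ exactly is at least as informative as observing it in added noise, so we may let $\nu\downarrow0$. Under $\pi_x$, Appendix B gives $\kappa=2$ and limiting marginals at least $x/2$. Hence

$$\limsup_{t\to\infty}H(g(X)|X_A,A)\le4\sum_e\frac{\mathbb E|\Gamma_e^{1/2}\nabla_eg(X)|^2}{x_e},\qquad A=A(\Delta(t)).$$

The right side is twice the penalty in $\widehat\Lambda$. The seminorm argument preceding (5), applied to $Y$ and $g(X)$ with $R=2$, gives $J(\pi_x)\le3\widehat\Lambda(x)$.

*Second inequality.* Restrict attention to the indices with $x_e>0$. By Lemma 1, $\widehat\Lambda(x)\le H(Y|O')$, where $O'_e=X_e+(2\Gamma_e/x_e)^{1/2}Z'_e$. For any vectors $w_a$,

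$$\operatorname{Var}\Big(\sum_aw_a^\top Z_{l,a}\Big)\le\Big(\sum_a|w_a|\Big)^2\le\sum_a\frac{|w_a|^2}{x_{l,a}},$$

because $\sum_ax_{l,a}\le1$. By independence across transmitters, $\operatorname{Cov}Z\preceq\operatorname{diag}(I/x_e)$. Since $\Gamma_e\preceq(1+s)I$, the Gaussian noise $O'-S$ has covariance at most $\operatorname{diag}(\nu_eI)$, where $\nu_e=(3+2s)/x_e$.

Adding independent Gaussian noise therefore turns $O'$ into the observation $O$ of Lemma 2, with $A=\{e:x_e>0\}$. Taking $c_e=\nabla_eg(S)$ in (4) gives $H(g(S)|O)\le(3+2s)\Omega_x(g)$. By (5), $\widehat\Lambda(x)\le H(Y|O)\le(4+2s)\Lambda(x)$. ∎

## Appendix D: Proof of Theorem 4

*Part (a).* Assume $V>0$ and $\epsilon\le1$. Let $\Psi$ be $\Lambda/V$ or $\widehat\Lambda/V$, written in the coordinates $z_{l,a}=x_{l,a}/p_l$. Then $0\le\Psi\le1$. By (8) and Theorems 2 and 3, $\Psi\ge1/(3(1+ms))$ on $\mathcal P$. So additive error $4\beta$ suffices, where $\beta=\epsilon/(12(1+ms))$.

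The point $z^\circ$ with all coordinates $1/(mK)$ is feasible. By convexity, restricting to $\mathcal P'=(1-\beta)\mathcal P+\beta z^\circ$ costs at most $\beta$. On $\mathcal P'$, all coordinates lie in $[\eta,1]$, where $\eta=\beta/(mK)$.

The function $\Psi$ is an infimum of functions $b+\sum_ew_e/z_e$ with $b,w_e\ge0$. For $z\in\mathcal P'$ and $\|h\|_\infty\le\eta/2$,

$$\frac1{z_e+h_e}+\frac1{z_e-h_e}-\frac2{z_e}\le\frac{3\|h\|_\infty^2}{\eta^2z_e}.$$

Choosing $(b,w)$ nearly optimal at $z$ gives $\Psi(z+h)+\Psi(z-h)-2\Psi(z)\le3\|h\|_\infty^2/\eta^2$. Together with convexity, this shows that $\Psi$ is differentiable at $z$ and

$$0\le\Psi(z+h)-\Psi(z)-\nabla\Psi(z)^\top h\le3\|h\|_\infty^2/\eta^2.\tag{10}$$

Forward differences with step $r\le\eta/2$ and evaluation error $r^2$ thus estimate each partial derivative within $3r/\eta^2+2r$. An inverse-polynomial $r$ makes the $\ell_1$ error of the gradient at most $\beta/2$.

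Now run the Frank–Wolfe method. Minimize the estimated linearization over $\mathcal P'$, and move a fraction $\lambda=\beta\eta^2/3$ toward the minimizer. By (10), the optimality gap obeys $d_{k+1}\le(1-\lambda)d_k+2\lambda\beta$. It is at most $3\beta$ after $\lceil\lambda^{-1}\ln(1/\beta)\rceil$ steps.

*Part (b).* The function $h(\xi)=g(S)$ depends only on the projection of $\xi$ onto the range of $M$, and $\nabla h=\sum_eB_e^\top\nabla_eg$. Cauchy–Schwarz gives
$$\nabla h^\top M^+\nabla h\le\sum_e|\nabla_eg|^2/x_e,$$
where $M^+$ is the pseudoinverse. For any such $h$, equality holds for $g(w)=h(M^+\sum_ex_eB_e^\top w_e)$.

Expand $F$ and $h$ in orthonormal Hermite polynomials along the eigenvectors of $M$, whose eigenvalues are $\mu_i$. Put $\lambda_\alpha=\sum_i\alpha_i/\mu_i\in[0,\infty]$. The objective becomes $\sum_\alpha(|F_\alpha-h_\alpha|^2+\lambda_\alpha|h_\alpha|^2)$, with $h_\alpha=0$ when $\lambda_\alpha=\infty$. Minimizing termwise and approximating by polynomials yields

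$$\Lambda(x)=\sum_\alpha|F_\alpha|^2\Big(1-\frac1{1+\lambda_\alpha}\Big).$$

By Mehler's formula, the right side of (3) is $\sum_\alpha|F_\alpha|^2(1-\mathbb Ee^{-\tau\lambda_\alpha})$, which is the same sum. ∎

## Appendix E: Proof of Theorem 5

A Label Cover instance is a bipartite graph with a map $\sigma_j:\{1,\dots,k\}\to\{1,\dots,k\}$ on each edge $j$. A labeling of the vertices satisfies an edge if $\sigma_j$ maps its left label to its right label. For every $\eta>0$, there is a constant $k$ for which it is NP-hard to distinguish two cases [21], [22]. In the *yes* case, some labeling satisfies every edge. In the *no* case, every labeling satisfies at most a fraction $\eta$ of the edges.

Fix rational constants $\eta\in(0,s)$ and $P>0$. Let the graph have $m$ vertices, $n$ edges, and maximum degree $d$, and put $\theta^2=P/(2n)$. After taking a constant number of disjoint copies, we may assume $d\theta^2\le\eta$. The vertices will be the transmitters, and their ages will encode labels.

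*Views.* Let $U$ be standard Gaussian in part (a) and a fair sign in part (b). For each edge $j$ and label $i$, let $W_{j,i}\sim\mathcal N(0,s-\eta)$. All these variables are independent. The view of vertex $l$ under label $i$ has one coordinate for each incident edge:

$$G_{l,i}=\begin{cases}(\theta U+W_{j,\sigma_j(i)})_{j\ni l},&l\text{ on the left},\\(\theta U-W_{j,i})_{j\ni l},&l\text{ on the right}.\end{cases}$$

Its covariance has norm at most $d\theta^2+s-\eta\le s$.

Suppose that one view per vertex is observed in unit white noise. The edges are independent given $U$. On a satisfied edge, the disturbances cancel, and the edge contributes precision $2\theta^2$ about $U$. An unsatisfied edge contributes $2\theta^2/(1+s-\eta)$.

If the total precision is $b$, the loss is $h(b)=H(U|\sqrt b\,U+Z')$ with $Z'\sim\mathcal N(0,1)$, and $h$ is decreasing. A fully satisfying labeling has loss $h(P)$. In the no case, every labeling has loss at least $h(\gamma P)$, where

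$$\gamma=\eta+\frac1{1+s-\eta}.$$

*Ages as labels.* Let $R=\lceil m/(\eta h(P))\rceil$. Put $K_0=0$, $K_i=mR^i$ for $1\le i\le k$, and $K=K_k$. Define $i(a)=i$ for $K_{i-1}<a\le K_i$. Take an independent copy of $(U,W)$ for every integer time, marked by a superscript, and set

$$S_{l,t}=\big(G^{(t+a-K)}_{l,i(a)}\big)_{a=1}^K,\qquad Y_t=U^{(t-K)}.$$

The features are these signals plus unit white noise. The process is stationary, and the instance has polynomial size. The blocks of $S_{l,t}$ use different copies, so its covariance has norm at most $s$.

A feature of age $\delta_l\le K$ contains exactly one block from copy $t-K$, namely the view with label $i(\delta_l)$. Blocks from other copies are irrelevant to $Y_t$. So the loss at age vector $\delta$ is the loss of the labeling $l\mapsto i(\delta_l)$, with expired views omitted. Omitting views cannot reduce the loss. Hence $J_{\rm opt}\ge h(\gamma P)$ in the no case, for every $N$.

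In the yes case, let $(i_l)$ be a satisfying labeling. Transmitter $l$ sends in the slots $t\equiv l\pmod{K_{i_l}}$. Every period is a multiple of $m$, so one channel suffices. The age of $l$ encodes a wrong label for at most a fraction $1/R$ of the time, and the loss never exceeds 1. Therefore
$$J_{\rm opt}\le h(P)+m/R\le(1+\eta)h(P).$$

It follows that every factor below $h(\gamma P)/((1+\eta)h(P))$ is NP-hard to achieve.

*Part (a).* Here $h(b)=1/(1+b)$. The ratio tends to $1+s$ as $P\to\infty$ and then $\eta\to0$.

*Part (b).* If $r\le1/2$ is the smaller posterior probability of $U$, the conditional variance $4r(1-r)$ lies in $[2r,4r]$. Hence $2\mathsf Q(\sqrt b)\le h(b)\le4\mathsf Q(\sqrt b)$, where $\mathsf Q$ is the Gaussian tail. Choose $\eta$ so that $\gamma<1$. The ratio then tends to infinity with $P$. ∎

## Appendix F: Proof of Theorem 6

*Part (a).* By reversibility, chain $j$ has an orthonormal eigenbasis with real eigenvalues $\lambda_{j,i}\in[-1,1]$. Let $F_\alpha$ be the coefficients of the target in the product basis. By independence and the Markov property, only the freshest observation of each chain matters. Conditioning on these observations multiplies $F_\alpha$ by $\prod_j\lambda_{j,\alpha_j}^{D_j}$. Thus

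$$G(D)=\sum_\alpha|F_\alpha|^2\,\phi\Big(\sum_j\gamma_{\alpha,j}D_j\Big),\qquad\phi(z)=1-e^{-z},\qquad\gamma_{\alpha,j}=-\ln\lambda_{j,\alpha_j}^2\in[0,\infty].\tag{11}$$

With $0\cdot\infty=0$, this formula extends $G$ continuously to $[1,\infty]^n$. The extension is bounded, non-decreasing, concave, and submodular.

Among couplings with given marginals, the comonotone coupling minimizes the expectation of a bounded continuous submodular function [23]. If $\Pr(D_j\le a)\le a\rho_j$ for all integers $a\ge1$, then the $u$-quantile of $D_j$ is at least $\lceil u/\rho_j\rceil$. For uniform $u$, these lower bounds themselves satisfy the constraints. Consequently,

$$\Phi(q)=\min\big\{\mathbb EG(D):\Pr(D_j\le a)\le a\rho_j\text{ for all }j,a\big\},$$

where $D$ takes values in $\{1,2,\dots,\infty\}^n$. Mixing feasible laws shows that $\Phi$ is convex.

For any policy, take a subsequential limit of the time-averaged law of $D$ and of the transmission frequencies $q$. Chain $j$ is refreshed at rate at most $\rho_j$, so the limit is feasible. Hence $J(\pi)\ge\Phi(q)$.

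Now consider the randomized policy. Condition on the channel states and apply the last property of the rounding in Section IV-A. Chain $j$ is missed in a slot with probability at most $\prod_{l:j\in C_l}(1-p_lq_l)\le e^{-\rho_j}$. Its stationary mean age is therefore at most $1/(1-e^{-\rho_j})\le\bar D_j$, where $\bar D_j=1+1/\rho_j$. By Jensen's inequality, the loss is at most $G(\bar D)$.

It remains to show that $G(\bar D)\le2\Phi(q)$. We have $\lceil u/\rho_j\rceil\le\bar D_j$ for $u\le1$, and

$$\int_0^1\lceil u/\rho_j\rceil\,du=\sum_{a\ge0}(1-a\rho_j)_+\ge\frac12+\frac1{2\rho_j}=\frac{\bar D_j}2.$$

Fix $\alpha$ and let $\bar z=\sum_j\gamma_{\alpha,j}\bar D_j$. If $\bar z$ is $0$ or $\infty$, this term of (11) contributes equally to $\Phi(q)$ and $G(\bar D)$. Otherwise, concavity gives $\phi(z)\ge z\phi(\bar z)/\bar z$ on $[0,\bar z]$. The term then contributes at least half as much to $\Phi(q)$ as to $G(\bar D)$, as required.

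For the computation, let $0<\beta\le1/2$ and $q'_l=(1-\beta)q_l+\beta/m$. Monotonicity and a change of variable give
$$\Phi(q')\le\Phi(q)+\beta G(2\bar D)\le(1+4\beta)\Phi(q).$$
We may therefore require $q_l\ge\beta/m$. The integrand of $\Phi$ then has polynomially many steps, so $\Phi$ can be evaluated exactly and minimized by the ellipsoid method.

*Part (b).* Feige, Lovász, and Tetali [24] proved that, for every integer $c\ge1$ and every $\eta>0$, it is NP-hard to distinguish two kinds of set systems. In the first, $k$ of the sets partition the points. In the second, any $a\le ck$ sets cover at most a fraction $1-(1-1/k)^a+\eta$ of the points. We may assume that $k$ exceeds any given constant, since bounded $k$ is handled by enumeration.

Use the sets as the $C_l$. Let each $U_j$ be a symmetric $\pm1$ chain with flip probability $\beta=\eta/(ck)$, and let $Y_t=(U_{j,t})_j/\sqrt n$. With $b=(1-2\beta)^2$,

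$$G(D)=(1-b)\sum_{a\ge0}b^a\,\frac{|\{j:D_j>a\}|}{n}.$$

In the first case, round robin over the partition gives loss at most $(1-b)(k+1)/2$.

In the second case, at most $a$ transmitters have age at most $a$ once $t>ck$. Also $b^{ck}\ge1-4\eta$. Summing over $a<ck$ shows that every policy has loss at least
$$(1-b)(1-4\eta)\,k\,(1-e^{-c}-c\eta).$$
The ratio of the two bounds approaches 2 when $c$ and $k$ are large and $c\eta$ is small. ∎
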